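# Phase Transitions of Nonconvex Multichannel Demixing: The Many-Channel Limit and the Cost of Unequal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when $\ell_{2,q_1}$-$\ell_{2,q_2}$ minimization exactly separates two row-sparse signals in a pair of randomly oriented orthonormal bases. Although the program is nonconvex, its optimal value for many channels is given by a formula in four scalar variables. The formula yields a sharp phase boundary: above it recovery fails for every number of channels, and below it a number of channels independent of the dimension suffices. For unit-norm rows, equal densities $\epsilon$ and $q_1=q_2=q\le 1/2$, the threshold solves $\epsilon(1+\epsilon)^{q/2}+(1-\epsilon)\epsilon^{q/2}=2\epsilon$. It is about $0.4816$ at $q=1/2$, whereas the convex program fails above $0.293$. Furthermore, the two exponents cannot be chosen independently. For one channel with Gaussian amplitudes and $3q_1-2q_2>2$, no weight recovers signals of linear sparsity, and we find the exact order of the recoverable sparsity.

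## I. Introduction

We consider the separation of two row-sparse matrices $X_1^\circ,X_2^\circ\in\mathbb R^{m\times L}$ from the $L$-channel observation

$$Y=A_1X_1^\circ+A_2X_2^\circ \tag{1}$$

where $A_1,A_2$ are known orthonormal bases. Models of this kind occur in *1) color and spectral imaging*, where the channels are frequency bands, and *2) source separation*, where they are sensors or snapshots. Wen *et al.* [1] proposed a nonconvex formulation with a separate exponent for each component. Its multichannel form, with the constraint enforced exactly, is

$$\min_{X_1,X_2}\ F(X):=\mu\|X_1\|_{2,q_1}^{q_1}+\|X_2\|_{2,q_2}^{q_2}\quad\text{subject to}\quad A_1X_1+A_2X_2=Y \tag{2}$$

where $\mu>0$ and $\|X\|_{2,q}^q=\sum_j\|X[j,:]\|_2^q$.

In [1], joint recovery of three channels outperforms separate recovery, and the gain is expected to grow with $L$. The two exponents are tuned separately. This raises two questions. Where does the gain from additional channels stop? And are all pairs of exponents usable? We answer both for global minimizers of (2), with the random bases of the separation experiment in [1, Sec. V-A].

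### A. Connections to Related Work

When $q_1=q_2=1$ and $L=1$, sharp thresholds for demixing in randomly oriented bases are due to McCoy and Tropp [2]. For convex joint sparse recovery, Eldar and Rauhut [3] proved that the failure probability decays exponentially in $L$ under a sufficient condition. Davies and Eldar [4] showed that mixed-norm programs, unlike subspace methods, gain nothing from the signal rank in the worst case. Donoho, Johnstone and Montanari [5] computed long-block thresholds for message passing algorithms.

When $0<q<1$, bounds on the threshold of $\ell_q$-minimization with Gaussian matrices appear in [6], [7]. Precise predictions for the global minimizer in [8], [9] rest on the nonrigorous replica method. Row-sparse regression with an $\ell_0$ penalty has recently been studied through vector message passing [10]. To our knowledge, no sharp threshold was known for (2) in the nonconvex case.

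Our proofs use the reweighted least-squares representation behind M-FOCUSS [11], the resolvent method of Pastur and Vasilchuk [12], and Szarek's volume argument for Kashin's theorem [13]. The use of concentration to make asymptotic freeness uniform over many deterministic matrices goes back to Voiculescu [14]. The observation that joins them is that the nonconvexity of (2) involves only $2m$ weights, while the weighted cost concentrates at the exponential rate $Lm$.

### B. Contributions

First, we compute the many-channel limit of the optimal value of (2) and deduce a sharp phase transition for exact recovery.

Second, we solve the symmetric case in closed form for all $q\le1/2$. In the many-channel limit, recovery holds as long as the true pair costs less than assigning the whole observation to one component.

Finally, for every fixed $L$, we identify a compatibility condition between $q_1$ and $q_2$, and determine the recoverable sparsity when it is violated.

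### C. Outline and Notations

Section II gives the model and a scalar envelope function. Section III treats many channels, Section IV treats unequal exponents, and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. "W.h.p." means with probability tending to one as $m\to\infty$ with $L$ fixed. $O_P$ denotes a bound in probability. The positive constants $c,C$ may change from line to line and do not depend on $m$. For given amplitude laws, they do not depend on $L$ either.

## II. Signal Model and Envelope of the $\ell_q$-Norm Function

We assume that $U=A_1^TA_2$ is Haar distributed on the orthogonal group. After a rotation, the dictionary is $A=[I,U]$. The rows of the signals are

$$X_i^\circ[j,:]=r_{ij}\theta_{ij},\qquad r_{ij}\sim(1-\epsilon_i)\delta_0+\epsilon_i\pi_i . \tag{3}$$

Here $0<\epsilon_i<1$, the amplitude law $\pi_i$ is a law on $(0,\infty)$ with finite second moment, and $\theta_{ij}$ is uniform on the unit sphere of $\mathbb R^L$. All these variables and $U$ are independent. We write $r_i$ for a copy of $r_{ij}$, and put $\mu_1=\mu$, $\mu_2=1$. By symmetry we may order the exponents, and we assume $0<q_2\le q_1\le1$.

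The program *succeeds* if $X^\circ$ is its unique global minimizer, and *fails* if $X^\circ$ is not a global minimizer. Its optimal value is $F_{\min}$.

The value of the scalar proximity problem is

$$N_i(z,\tau)=\min_{x\ge0}\Big\{\mu_ix^{q_i}+\frac{(\sqrt z-x)^2}{\tau}\Big\},\qquad z\ge0,\ \tau>0. \tag{4}$$

By homogeneity, there is $b_i>0$ such that $\psi_i(\gamma)=b_i\gamma^{q_i/(2-q_i)}$ satisfies

$$\mu_ix^{q_i}=\min_{\gamma\ge0}\{x^2/\gamma+\psi_i(\gamma)\} \tag{5}$$

with the convention $0/0=0$. Inserting (5) in (4) and minimizing over $x$ gives

$$N_i(z,\tau)=\min_{\gamma\ge0}\Big\{\frac z{\gamma+\tau}+\psi_i(\gamma)\Big\}. \tag{6}$$

Thus $N_i$ is continuous and nonincreasing in $\tau$. In $z$ it is concave, nondecreasing and subadditive. Moreover,

$$N_i(z,\tau)\le z/\tau,\qquad N_i(z,\tau)<\mu_iz^{q_i/2}\quad(z>0). \tag{7}$$

## III. Phase Transition for Many Channels

### A. The Optimal Value

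For $\tau_1,\tau_2>0$, define

$$\Psi(\tau_1,\tau_2)=\sum_{i=1}^2\max_{v_i\ge0}\Big\{\mathbb EN_i(r_i^2+v_i,\tau_i)-\frac{v_i}{\tau_1+\tau_2}\Big\} \tag{8}$$

and let

$$V=\inf_{\tau_1,\tau_2>0}\Psi(\tau_1,\tau_2),\qquad V_0=\sum_{i=1}^2\mu_i\,\mathbb Er_i^{q_i}.$$

By the law of large numbers, $F(X^\circ)/m\to V_0$.

**Theorem 1.** Let $\delta>0$.

(a) For every $L\ge1$, w.h.p. $F_{\min}\le m(V+\delta)$.

(b) There is $L_0$ such that, for every $L\ge L_0$, w.h.p. $F_{\min}\ge m(V-\delta)$.

*Proof:* See Appendix A.

### B. Exact Recovery

Let $\mathcal R=\{(\epsilon_1,\epsilon_2)\in(0,1)^2:V\ge V_0\}$. To pass from optimal values to exact recovery, we use the condition

$$\int r^{-\beta}\,d\pi_2(r)<\infty,\qquad \beta:=\frac{2(q_1-q_2)}{2-q_1}. \tag{9}$$

It holds automatically if $q_1=q_2$, or if the nonzero amplitudes are bounded away from zero.

**Theorem 2.** The set $\mathcal R$ is closed under decreasing either coordinate and lies in $\{\epsilon_1+\epsilon_2\le1\}$.

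(a) Outside $\mathcal R$, the program (2) fails w.h.p. for every $L\ge1$.

(b) Suppose that $q_1<1$ and (9) holds. For each interior point of $\mathcal R$, there is $L_0$ such that (2) succeeds w.h.p. for every $L\ge L_0$.

*Proof:* See Appendix B.

### C. A Closed-Form Threshold

Consider the symmetric case $q_1=q_2=q$, $\epsilon_1=\epsilon_2=\epsilon$, $\pi_1=\pi_2=\delta_1$, and put

$$W(\epsilon)=\epsilon(1+\epsilon)^{q/2}+(1-\epsilon)\epsilon^{q/2}. \tag{10}$$

For $\mu=1$, this is the many-channel limit of $F(Y,0)/m$, the cost of not separating at all. The ratio $W(\epsilon)/\epsilon=[(1+\epsilon)^{q/2}-\epsilon^{q/2}]+\epsilon^{q/2-1}$ decreases strictly from $\infty$ to $2^{q/2}$ on $(0,1)$. Hence $W(\epsilon)=2\epsilon$ has a unique root $\epsilon_*(q)$ there.

**Theorem 3.** In the symmetric case, let $0<q\le1/2$.

(a) If $\epsilon<\epsilon_*(q)$, then (2) with $\mu=1$ succeeds w.h.p. for every sufficiently large $L$.

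(b) For each $L$ there is $\epsilon_L<\epsilon_*(q)$ such that, if $\epsilon>\epsilon_L$, then w.h.p. (2) fails for all $\mu>0$ simultaneously.

*Proof:* See Appendix C.

The threshold is therefore approached as $L$ grows, but no finite $L$ attains it. Solving the scalar equation gives

$$\epsilon_*(0.5)\approx0.4816,\qquad \epsilon_*(0.2)\approx0.4927,\qquad \epsilon_*(q)=\tfrac12-\tfrac q8\log\tfrac43+O(q^2).$$

These values are close to the counting bound $1/2$, at which the number of nonzero rows equals $m$.

For comparison, let $q=\mu=1$ and $\epsilon\le1/2$. Then $N_i(z,\tau)$ equals $z/\tau$ for $z\le\tau^2/4$ and $\sqrt z-\tau/4$ otherwise. For $\tau_1=\tau_2=\tau<1$, the maxima in (8) are attained on $v_i\ge\tau^2/4$. The bound $\sqrt{1+v}\le1+v/2$ gives

$$\Psi(\tau,\tau)-2\epsilon\le\tau\Big[\frac{(1-\epsilon)^2}{1-\epsilon\tau}-\frac12\Big].$$

By Theorem 2, this convex program fails for every $L$ when $\epsilon>1-1/\sqrt2\approx0.2929$.

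## IV. Recovery with Unequal Exponents

When $q_1>q_2$, a sufficiently small row of $X_2^\circ$ is cheaper to represent in the wrong basis. Increasing $\mu$ prevents this, but eventually pushes all of $X_1^\circ$ into the second basis. The next result shows that these two effects determine the order of the recoverable sparsity.

**Theorem 4.** Fix $L\ge1$, and let $\epsilon_1=\epsilon_2=K/m$ with $K\to\infty$.

(a) If (9) holds, then for each $\mu>0$ there is $\epsilon_0>0$ such that (2) succeeds w.h.p. whenever $K\le\epsilon_0m$.

(b) Suppose that $ct^\nu\le\pi_2((0,t])\le Ct^\nu$ for small $t$, with $0<\nu<\beta$. Put

$$e_*=\frac{4-q_1-q_2}{2-q_2+2(q_1-q_2)/\nu}<1. \tag{11}$$

If $K/m^{e_*}\to0$, then (2) succeeds w.h.p. for a suitable deterministic weight $\mu=\mu(m,K)$. If $K/m^{e_*}\to\infty$, then w.h.p. it fails for all $\mu>0$ simultaneously.

*Proof:* See Appendix D.

The failure statement covers a weight selected with knowledge of the true signal, as in the experiments of [1].

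If the nonzero rows are standard Gaussian vectors, then $\nu=L$, and (9) holds exactly when $\beta<L$. For $L=1$, linear sparsity is recoverable if $3q_1-2q_2<2$. If $3q_1-2q_2>2$, the recoverable sparsity has order

$$m^{(4-q_1-q_2)/(2+2q_1-3q_2)}.$$

For example, $(q_1,q_2)=(0.9,0.1)$ gives $m^{6/7}$, although either exponent used for both components allows linear sparsity. Since $\beta<2$, a second independent Gaussian channel removes this obstruction for every pair of exponents.

## V. Conclusions

We have determined the limiting gain from joint recovery in nonconvex demixing, with a closed form in the symmetric case for $q\le1/2$. We have also shown that small amplitudes limit how far apart the two exponents may be.

These results concern global minimizers and randomly oriented bases. They do not assert that the algorithms of [1] find those minimizers. The exact threshold for a fixed $L$, the boundary of $\mathcal R$, and the cases $q_2=0$ and $\nu=\beta$ are not settled here.

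## Appendix A: Proof of Theorem 1

For positive weights $\gamma=(\gamma_{ij})$, put $\Gamma_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{im})$, $B=U\Gamma_2U^T$ and $G=(\Gamma_1+B)^{-1}$. Define

$$Q(\gamma)=\min_{AX=Y}\sum_{i,j}\frac{\|X_i[j,:]\|^2}{\gamma_{ij}}=\operatorname{tr}(Y^TGY),\qquad J(\gamma)=Q(\gamma)+\sum_{i,j}\psi_i(\gamma_{ij}).$$

By (5), $F_{\min}\le J(\gamma)$. The proof rests on two lemmas.

**Lemma 1.** For each $\zeta\in(0,1)$ there is $c>0$ with the following property. W.h.p., every $H\in\mathbb R^{2m\times L}$ with $AH=0$ has at least $\lfloor(1-\zeta)m\rfloor$ rows of norm at least $c\|H\|_F/\sqrt m$.

**Lemma 2.** Fix $0<a<b$ and $\delta>0$. For each $\gamma\in[a,b]^{2m}$ there are deterministic numbers $t_i=t_i(\gamma)\in[a,b]$ such that, uniformly in $\gamma$,

$$\frac1m\sum_j\frac1{\gamma_{ij}+t_i}=\frac1{t_1+t_2}+O(1/m),\qquad i=1,2. \tag{12}$$

Put $\bar Q(\gamma)=\sum_{i,j}r_{ij}^2/(\gamma_{ij}+t_i)$. Then $|Q(\gamma)-\bar Q(\gamma)|\le\delta m$ holds w.h.p. in each of the following senses:

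1. For any $L$ and any random $\gamma\in[a,b]^{2m}$ such that $(\gamma,r)$ is independent of $(U,\theta)$.
2. Simultaneously for all $\gamma\in\mathcal G^{2m}$, if $\mathcal G\subset[a,b]$ is a fixed finite set and $L$ is sufficiently large.

**Proof of Lemma 1:** Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$, and let $D$ be a set of coordinates. Then

$$\mathbb P(\|\xi_D\|\le t)\le2^{m/2}t^{|D|}.$$

Indeed, the corresponding cone in the unit ball lies in $\{\|x_D\|\le t,\ \|x_{D^c}\|\le1\}$. The volume of this set is at most $t^{|D|}$ times that of the ball of radius $\sqrt2$.

Consider all index sets with $|T_1|+|T_2|\le(1-\zeta)m$. The unit vectors supported on $T_2$ have a $t$-net of size at most $(3/t)^{|T_2|}$. The probability that some pair $(T_1,T_2)$ and some net point $u$ satisfy $\|(Uu)_{T_1^c}\|\le2t$ is at most $C^mt^{\zeta m}$. Hence, for a small fixed $t$, w.h.p.

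$$\|(Uu)_{T_1^c}\|\ge t\|u\| \tag{13}$$

for all such pairs and all $u$ supported on $T_2$.

Write $H=H'+H''$, where $H'$ keeps the $\lfloor(1-\zeta)m\rfloor$ largest rows, and let $h$ be the least norm among these rows. Then $\|H''\|_F\le\sqrt{2m}\,h$. Applying (13) to each column of $H_1'+UH_2'=-AH''$ gives $t\|H_2'\|_F\le\sqrt2\|H''\|_F$. Since $\|H\|_F=\sqrt2\|H_2\|_F$, we obtain $\|H\|_F\le C\sqrt m\,h$. ∎

**Proof of Lemma 2:** We use the following concentration inequality [15], [16]. Let $n\ge3$, and let $f$ be $\Lambda$-Lipschitz for the Frobenius norm, either on $SO(n)$ or on any product of unit spheres of $\mathbb R^n$. Under the uniform measure,

$$\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-cnt^2/\Lambda^2) \tag{14}$$

with an absolute constant $c$.

The functions $\operatorname{tr}G$ and $\operatorname{tr}(GB)$ are $C\sqrt m$-Lipschitz in $U$. They are unchanged when a column of $U$ changes sign, so (14) applies, and their variances are $O(1)$.

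For skew-symmetric $\Omega$, invariance under $U\mapsto e^{s\Omega}U$ gives $\mathbb E[G(\Omega B-B\Omega)G]=0$. Choose $\Omega=e_ke_l^T-e_le_k^T$, take the $k$-th row, and sum over $k$. As $l$ varies, this yields

$$\mathbb E[\operatorname{tr}(G)BG-\operatorname{tr}(GB)G]=\mathbb E[GBG-BG^2]. \tag{15}$$

The right side has operator norm $O(1)$. Define

$$t_1=\frac{\mathbb E\operatorname{tr}(GB)}{\mathbb E\operatorname{tr}G},\qquad t_2=\frac{\mathbb E\operatorname{tr}(G\Gamma_1)}{\mathbb E\operatorname{tr}G}.$$

Then $t_i\in[a,b]$ and $\mathbb E\operatorname{tr}G=m/(t_1+t_2)$. The variance bounds and (15) give $\mathbb E[BG]=t_1\mathbb EG+O(1/m)$ in operator norm. Using $BG=I-\Gamma_1G$, and then exchanging the two components, we find

$$\mathbb EG=(\Gamma_1+t_1I)^{-1}+O(1/m),\qquad \mathbb E[U^TGU]=(\Gamma_2+t_2I)^{-1}+O(1/m). \tag{16}$$

Taking traces proves (12).

Both $\sqrt Q$ and $\sqrt{\bar Q}$ are seminorms of $X^\circ$, bounded by $a^{-1/2}\|X^\circ\|_F$. Since the amplitudes have finite second moments, truncating them at a large constant changes $Q$ and $\bar Q$ by at most $\delta m/4$, w.h.p. and uniformly in $\gamma$ and $L$. We may therefore assume that they are bounded, and condition on them.

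With $D_i=\operatorname{diag}(r_{i1},\dots,r_{im})$,

$$Q_U:=\mathbb E_\theta Q=\operatorname{tr}(D_1^2G)+\operatorname{tr}(D_2^2U^TGU).$$

By (16), $\mathbb E_UQ_U=\bar Q+O(1)$. The function $Q_U$ is $C\sqrt m$-Lipschitz and has the same sign invariance as above. It therefore deviates from its mean by $\delta m/5$ with probability at most $2e^{-cm^2}$.

Given $U$, we have $Q=\sum_{k,l}P_{kl}\langle\theta_k,\theta_l\rangle$, where $k,l$ range over the $2m$ rows, $P$ is symmetric, and $\|P\|\le C$. The inner products with $k<l$ are uncorrelated and have variance $1/L$. Thus $\operatorname{Var}_\theta Q=O(m)$, which proves the first assertion.

Also, $Q$ is $C\sqrt m$-Lipschitz in $\theta$. By (14),

$$\mathbb P(|Q-Q_U|>\delta m/5)\le2e^{-cLm}.$$

A union bound over $\mathcal G^{2m}$ proves the second assertion when $L\ge3$ and $cL>2\log|\mathcal G|$. ∎

**Proof of Theorem 1(a):** Fix $\tau_1,\tau_2$, put $\lambda=1/(\tau_1+\tau_2)$, and let $v_i$ attain the maxima in (8). Let $\gamma_i^+$ and $\gamma_i^-$ be the largest and smallest minimizers in (6) at $z=r_i^2+v_i$, $\tau=\tau_i$.

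The right and left $z$-derivatives of $N_i$ are $1/(\gamma_i^++\tau_i)$ and $1/(\gamma_i^-+\tau_i)$. By optimality of $v_i$, the first has mean at most $\lambda$. If $v_i>0$, the second has mean at least $\lambda$. Choosing between $\gamma_i^\pm$ with an independent biased coin gives a random minimizer $g_i$ with $\mathbb E(g_i+\tau_i)^{-1}\le\lambda$, and with equality if $v_i>0$. Consequently,

$$\Psi(\tau_1,\tau_2)=\sum_i\mathbb E\Big[\frac{r_i^2}{g_i+\tau_i}+\psi_i(g_i)\Big]. \tag{17}$$

Replace $g_i$ by $\min\{g_i+a,b\}$, taking first $a$ small and then $b$ large. By dominated convergence, the right side of (17) increases by at most $\delta$, and now $\mathbb E(g_i+\tau_i)^{-1}<\lambda$. Let $(r_{ij},\gamma_{ij})$, $j\ge1$, be independent copies of $(r_i,g_i)$.

We claim that w.h.p. $t_i(\gamma)\ge\tau_i$ for both $i$. Define

$$\phi_i(t)=\frac1{\mathbb E(g_i+t)^{-1}}-t.$$

By the Cauchy–Schwarz inequality, $\phi_i'\ge0$. The ratio $\phi_i(t)/t=1/\mathbb E[t/(g_i+t)]-1$ is nonincreasing. By construction, $\phi_1(\tau_1)>\tau_2$ and $\phi_2(\tau_2)>\tau_1$.

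By (12) and the uniform law of large numbers, almost surely every limit point of $(t_1,t_2)$ satisfies $t_2^*=\phi_1(t_1^*)$ and $t_1^*=\phi_2(t_2^*)$. Suppose that $\kappa=\min_it_i^*/\tau_i\le1$, and say the minimum is attained at $i=1$. Then

$$\kappa\tau_1=\phi_2(t_2^*)\ge\phi_2(\kappa\tau_2)\ge\kappa\phi_2(\tau_2)>\kappa\tau_1,$$

a contradiction. This proves the claim.

Lemma 2 and the law of large numbers now give $F_{\min}\le J(\gamma)\le m(\Psi(\tau_1,\tau_2)+3\delta)$ w.h.p. Since $\tau_1,\tau_2,\delta$ are arbitrary, (a) follows. ∎

**Proof of Theorem 1(b):** Let $\hat X$ be a minimizer, $H=\hat X-X^\circ$, and $s=\|H\|_F/\sqrt m$. Lemma 1 and subadditivity of $F$ give, w.h.p.,

$$cm\min\{s^{q_1},s^{q_2}\}\le F(H)\le2F(X^\circ)\le Cm.$$

Thus $\|\hat X\|_F^2\le C_0m$ w.h.p., with $C_0$ independent of $L$.

Let $\hat\gamma_{ij}$ attain (5) at the row norms of $\hat X$. Take the grid $\mathcal G=\{a,2a,\dots,b\}$, and round $\min\{\hat\gamma_{ij},b\}$ up to a point $\gamma_{ij}\in\mathcal G$. Then $1/\gamma_{ij}\le1/\hat\gamma_{ij}+1/b$ and $\psi_i(\gamma_{ij})\le\psi_i(\hat\gamma_{ij})+\psi_i(a)$. For small $a$ and large $b$, both independent of $L$,

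$$J(\gamma)\le F_{\min}+m\big(C_0/b+\psi_1(a)+\psi_2(a)\big)\le F_{\min}+\delta m.$$

Let $v_i$ attain the maxima in (8) at $(t_1(\gamma),t_2(\gamma))$. Comparison with $v_i=0$, subadditivity and (7) give $v_i/(2b)\le\mu_iv_i^{q_i/2}$. Hence $v_i$ is bounded by a constant. For large $L$, the second assertion of Lemma 2, together with (6) and (12), yields w.h.p.

$$\begin{aligned}F_{\min}+2\delta m&\ge\sum_{i,j}\Big[\frac{r_{ij}^2}{\gamma_{ij}+t_i}+\psi_i(\gamma_{ij})\Big]\\&\ge\sum_i\Big[\sum_jN_i(r_{ij}^2+v_i,t_i)-\frac{mv_i}{t_1+t_2}\Big]-O(1).\end{aligned}$$

The pairs $(v_i,t_i)$ range over a compact set, on which $N_i(r_i^2+v_i,t_i)$ is continuous and has an integrable majorant. By the uniform law of large numbers, the last expression is at least $m(\Psi(t_1,t_2)-\delta)\ge m(V-\delta)$ w.h.p. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

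If $\|x\|=r>0$ and $0<\alpha,q\le1$, then

$$r^q-\|x+h\|^q\le r^q\min\{1,\|h\|/r\}\le r^{q-\alpha}\|h\|^\alpha.$$

Let $T$ be a set of nonzero rows of $X_i^\circ$. By Hölder's inequality, adding $H$ lowers the cost of these rows by at most

$$\mu_i\Big(\sum_{j\in T}r_{ij}^{2(q_i-\alpha)/(2-\alpha)}\Big)^{1-\alpha/2}\|H\|_F^\alpha. \tag{18}$$

**Lemma 3.** Suppose that $q_1<1$, $\epsilon_1+\epsilon_2<1$ and (9) holds. There is $c_0>0$, independent of $L$, with the following property. W.h.p., every $H\ne0$ with $AH=0$ and $F(X^\circ+H)\le F(X^\circ)$ has at least $c_0m$ rows of norm at least $c_0$ outside the support of $X^\circ$.

**Proof of Lemma 3:** Put $s=\|H\|_F/\sqrt m$ and $\zeta=(1-\epsilon_1-\epsilon_2)/3$. By Lemma 1, at least $\zeta m$ rows outside the support have norm at least $cs$. It suffices to bound $s$ from below, so assume $s\le1$. These rows add at least $c_1ms^{q_1}$ to the cost, for a constant $c_1>0$.

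Apply (18) with $\alpha=q_1$ to the rows with $0<r_{ij}\le t$. The exponent inside the sum is $0$ for $i=1$ and $-\beta$ for $i=2$. By (9), a small fixed $t$ makes the total saving at most $c_1ms^{q_1}/2$ w.h.p. On the rows with $r_{ij}>t$, (18) with $\alpha=1$ bounds the saving by $Cms$. Hence $c_1s^{q_1}/2\le Cs$, which bounds $s$ from below because $q_1<1$. ∎

**Proof of Theorem 2:** The derivative of $\mathbb EN_i(r_i^2+v,\tau)-\mu_i\mathbb Er_i^{q_i}$ with respect to $\epsilon_i$ is

$$\int\big[N_i(r^2+v,\tau)-N_i(v,\tau)-\mu_ir^{q_i}\big]\,d\pi_i(r)\le0.$$

Thus $V-V_0$ is nonincreasing in each density.

Suppose $\epsilon_1+\epsilon_2>1$. Choose $0<\alpha_i<\epsilon_i$ with $\alpha_1+\alpha_2=1$, and set $\tau_i=\kappa/\alpha_i$. By concavity and (7), the right derivative at $v_i=0$ of the expression maximized in (8) is at most

$$\frac1{\tau_i}\Big[\alpha_i-\epsilon_i+\epsilon_i\int\min\{1,\tau_i\mu_ir^{q_i-2}\}\,d\pi_i(r)\Big].$$

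This is negative for small $\kappa$. Both maxima are then attained at zero, and (7) gives $\Psi<V_0$. This proves the assertions about $\mathcal R$.

Part (a) follows from Theorem 1(a) and $F(X^\circ)/m\to V_0$.

For (b), choose $(\epsilon_1',\epsilon_2')\in\mathcal R$ with $\epsilon_i'>\epsilon_i$. In particular, $\epsilon_1+\epsilon_2<1$. Independently fill each zero row of $X_i^\circ$, with probability $(\epsilon_i'-\epsilon_i)/(1-\epsilon_i)$, by a fresh nonzero row. The resulting signal $X'$ follows (3) with densities $\epsilon_i'$.

Condition on a pair $(U,X^\circ)$ for which the conclusion of Lemma 3 holds and (2) does not succeed. Fix a corresponding $H\neq0$. It is independent of the filling. For $q<1$, the function $a^q+b^q-(a+b)^q$ is nondecreasing in $a,b\ge0$, so

$$\|x\|^q+\|h\|^q-\|x+h\|^q\ge(2-2^q)\min\{\|x\|,\|h\|\}^q.$$

Subtracting the contributions of the filled rows from $F(X^\circ+H)-F(X^\circ)\le0$ gives

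$$F(X'+H)-F(X')\le-\sum_{(i,j)\text{ filled}}\mu_i(2-2^{q_i})\min\{\|X_i'[j,:]\|,\|H_i[j,:]\|\}^{q_i}.$$

Each of the $c_0m$ rows from Lemma 3 independently has a fixed positive probability of being filled with an amplitude above a fixed positive constant. Hence the right side is at most $-c_2m$ with conditional probability at least $1-e^{-cm}$, where $c_2>0$ is independent of $L$.

On the other hand, $V\ge V_0$ at $(\epsilon_1',\epsilon_2')$. By Theorem 1(b), for large $L$, w.h.p. no feasible point improves on $X'$ by $c_2m$. The event on which we conditioned must therefore have probability tending to zero. ∎

## Appendix C: Proof of Theorem 3

Write $N$ for the function (4) with weight one and exponent $q\le1/2$. Define

$$\vartheta=\frac{(1-q/2)^{2-q}}{(1-q)^{1-q}},\qquad d=\vartheta(1-\vartheta),\qquad k=\frac{2d}q,\qquad \kappa=\frac{2^{q/2}k}{\vartheta},$$

$$\bar z(\tau)=(\vartheta\tau)^{2/(2-q)},\qquad \ell(\tau)=\frac{\bar z(\tau)}\tau=\vartheta\,\bar z(\tau)^{q/2}=\vartheta(\vartheta\tau)^{q/(2-q)}.$$

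**Lemma 4.** If $z\le\bar z(\tau)$, then $N(z,\tau)=z/\tau$. If $z\ge\bar z(\tau)$, then

$$N(z,\tau)\ge z^{q/2}\big(1-d\tau z^{q/2-1}\big)\ge\big(z-k\tau z^{q/2}\big)^{q/2}. \tag{19}$$

Moreover,

$$1-\vartheta\le0.34q^2,\qquad \kappa\le0.81q<\epsilon_*,\qquad 1-2\epsilon_*\ge q/20. \tag{20}$$

**Proof of Lemma 4:** The expansion

$$-\log\vartheta=\sum_{n\ge2}\frac{(1-2^{1-n})q^n}{n(n-1)}$$

shows that $-q^{-2}\log\vartheta$ is positive and increasing. At $q=1/2$ it equals $2\log(32/27)<0.34$. This bounds $1-\vartheta$, and gives $\kappa\le2^{1/4}\cdot0.68q\le0.81q$.

Since $W(0.41)/0.41\ge1+0.59\cdot0.41^{-3/4}>2$, we have $\epsilon_*>0.41>0.81q$. The quantity $W(1/2)$ is convex in $q$, equals $1$ at $q=0$, and is less than $0.975$ at $q=1/2$. Hence $W(1/2)\le1-q/20$ and $\epsilon_*<1/2$. As $W$ is increasing, $2\epsilon_*=W(\epsilon_*)\le1-q/20$. This proves (20).

By scaling, $N(z,\tau)=z^{q/2}n(\tau z^{q/2-1})$, where

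$$n(t)=\min_{0\le w\le1}\{w^q+(1-w)^2/t\}.$$

Zero is a minimizer exactly when $t\ge\max_ww^{1-q}(2-w)=1/\vartheta$. In that case $n(t)=1/t$, which is the first assertion.

For $t<1/\vartheta$, a minimizer $w(t)$ lies in $(0,1)$ and satisfies $2(1-w)/t=qw^{q-1}$. Comparing the objectives at two values of $t$ shows that $w(t)$ is nonincreasing. The function $n$ is locally Lipschitz, and its derivative is almost everywhere $-q^2w(t)^{2q-2}/4$, which is nonincreasing. Thus $n$ is concave on $(0,1/\vartheta]$.

Since $n(0+)=1$ and $n(1/\vartheta)=\vartheta$, we get $n(t)\ge1-dt$ on this interval. There $kt\le\kappa<1$, so $(1-kt)^{q/2}\le1-dt$. This proves (19). ∎

**Proof of Theorem 3(a):** By Theorem 2, it suffices to prove $\Psi\ge2\epsilon$ at $\epsilon=\epsilon_*$. Assume $\tau_1\le\tau_2$, and put $\lambda=1/(\tau_1+\tau_2)$ and $z_2=\bar z(\tau_2)$. The amplitudes are Bernoulli variables with mean $\epsilon$.

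*Case 1: $z_2\ge1$.* Let $u=\tau_1\ell(\tau_2)$. The choice $v_2=z_2$ shows that the second summand in (8) is at least $z_2/\tau_2-\lambda z_2=\lambda u$. The choice $v_2=z_2-1$ shows that it is at least

$$\frac{\epsilon+z_2-1}{\tau_2}-\lambda(z_2-1)=\lambda\Big[\epsilon+\frac{\tau_1}{\tau_2}(\epsilon+z_2-1)\Big]\ge\lambda\epsilon(1+u).$$

Taking $v_1=\max\{u,\epsilon(1+u)\}$ therefore gives $\Psi\ge\mathbb EN(r_1^2+v_1,\tau_1)$.

Since $\bar z(\tau_1)\le u\le z_2$ and $\epsilon<1/2$, the argument $z=r_1^2+v_1$ lies in $[\bar z(\tau_1),2z_2]$. Hence

$$k\tau_1z^{q/2}\le\kappa u\le\epsilon u\le v_1-\epsilon.$$

By (19), $\Psi\ge\mathbb E(r_1^2+\epsilon)^{q/2}=W(\epsilon)=2\epsilon$.

In the remaining cases $z_2<1$. Then (19) gives $N(1+v,\tau_i)\ge N(1,\tau_i)\ge1-d\tau_i$ for $v\ge0$.

*Case 2: $z_2<1$ and $\tau_2\ge2\tau_1$.* Put $\tau=(\tau_1+\tau_2)/3\in[\tau_1,\tau_2]$, and take $v_1=\bar z(\tau)$, $v_2=0$. Then $N(v_1,\tau_1)\ge\ell(\tau)$ and $\lambda v_1=\ell(\tau)/3$. Also $\ell(\tau)\ge\vartheta^2\tau$, because $\vartheta\tau<1$. Since $\vartheta\ge0.915$,

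$$\Psi-2\epsilon\ge\big(\tfrac23-\epsilon\big)\ell(\tau)-3\epsilon d\tau\ge\vartheta\tau\Big[\frac\vartheta6-\frac32(1-\vartheta)\Big]\ge0.$$

*Case 3: $z_2<1$ and $\tau_2<2\tau_1$.* Put $\ell=\ell(\tau_1)$ and take $v_i=\ell\tau_i\le\bar z(\tau_i)<1$. Then

$$\Psi-2\epsilon\ge(1-2\epsilon)\ell-\epsilon\sum_i\big[1-N(1+v_i,\tau_i)\big]. \tag{21}$$

If $\ell\ge\kappa\vartheta=2^{q/2}k$, then (19) gives $N(1+v_i,\tau_i)\ge1$, and the right side is nonnegative.

Otherwise, $(2-q)/q\ge3$ gives $\vartheta\tau_1=(\ell/\vartheta)^{(2-q)/q}\le\kappa^2\ell/\vartheta$. By (20), the subtracted term in (21) is at most

$$\frac32d\tau_1\le\frac{3(1-\vartheta)}{2\vartheta}\kappa^2\ell\le0.37q^4\ell<\frac q{20}\ell\le(1-2\epsilon)\ell.$$

Thus $\Psi\ge2\epsilon$ in all cases. ∎

**Proof of Theorem 3(b):** Let $\Xi\in\mathbb R^{m\times L}$ have independent rows distributed as $\xi\sim\mathcal N(0,I/L)$. Given $X^\circ$, the matrix $UX_2^\circ$ has the law of

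$$\Xi\,(\Xi^T\Xi)^{-1/2}\big((X_2^\circ)^TX_2^\circ\big)^{1/2}.$$

The $L\times L$ factor multiplying $\Xi$ tends to $\sqrt\epsilon\,I$. Therefore $\|Y\|_{2,q}^q/m$, and by symmetry $\|U^TY\|_{2,q}^q/m$, converge in probability to

$$W_L(\epsilon)=\mathbb E\|r_1\theta+\sqrt\epsilon\,\xi\|^q,$$

where $\theta$ is an independent uniform unit vector. Jensen's inequality, applied conditionally on $r_1$, gives $W_L(\epsilon)<W(\epsilon)$. By continuity, $W_L(\epsilon)<2\epsilon$ on an interval $(\epsilon_L,1)$ with $\epsilon_L<\epsilon_*$.

For such $\epsilon$, w.h.p. the cheaper of $(Y,0)$ and $(0,U^TY)$ costs at most $\min\{\mu,1\}(W_L(\epsilon)+o(1))m$. The true pair costs at least $\min\{\mu,1\}(2\epsilon-o(1))m$. The error terms do not depend on $\mu$, which proves (b). ∎

## Appendix D: Proof of Theorem 4

*Success.* We may assume that $X^\circ$ has at most $m/5$ nonzero rows. Let $H\ne0$ satisfy $AH=0$. By Lemma 1 with $\zeta=1/2$, some component $l\in\{1,2\}$ has at least $m/8$ rows outside the support with norm at least $c\|H\|_F/\sqrt m$. These rows add at least $c\mu_lm^{1-q_l/2}\|H\|_F^{q_l}$ to the cost, with $c$ independent of $\mu$. By (18) with $\alpha=q_l$, the program succeeds provided that

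$$\mu_1M_{1l}+\mu_2M_{2l}<c\,\mu_lm^{1-q_l/2},\qquad l=1,2, \tag{22}$$

where

$$M_{il}=\Big(\sum_{j:\,r_{ij}>0}r_{ij}^{2(q_i-q_l)/(2-q_l)}\Big)^{1-q_l/2}.$$

For $(i,l)\ne(2,1)$, the inner exponent lies in $[0,1]$, so $M_{il}\le CK^{1-q_l/2}$ w.h.p. For $M_{21}$ the exponent is $-\beta$. Under (9) the same bound holds, and (22) follows when $K/m$ is small. This proves (a).

In (b), the probability that some nonzero amplitude of $X_2^\circ$ is at most $tK^{-1/\nu}$ is at most $Ct^\nu$. For fixed $t$, the sum of $r_{2j}^{-\beta}$ over the larger amplitudes has mean $O(K^{\beta/\nu})$. Hence $M_{21}=O_P(K^{(q_1-q_2)/\nu})$. Define

$$\mu_-=m^{q_1/2-1}K^{(q_1-q_2)/\nu},\qquad \mu_+=(m/K)^{1-q_2/2}.$$

By (11), $\mu_-/\mu_+$ is a positive power of $K/m^{e_*}$. If it tends to zero, take $\mu=\sqrt{\mu_-\mu_+}$. Then $K/m\to0$, $\mu_-/\mu\to0$ and $\mu/\mu_+\to0$, so both inequalities in (22) hold w.h.p.

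*Failure.* We use subadditivity and the bound $\|Z\|_{2,q}^q\le m^{1-q/2}\|Z\|_F^q$. Moving all of $X_1^\circ$ to the second basis changes the cost by at most

$$m^{1-q_2/2}\|X_1^\circ\|_F^{q_2}-\mu\sum_jr_{1j}^{q_1}.$$

W.h.p., $\|X_1^\circ\|_F^2\le CK$ and $\sum_jr_{1j}^{q_1}\ge cK$. On this event, optimality of $X^\circ$ requires $\mu\le C\mu_+$.

Let $r_{\min}$ be the smallest nonzero amplitude of $X_2^\circ$. The lower bound on $\pi_2((0,t])$ gives $r_{\min}=O_P(K^{-1/\nu})$. Moving this single row to the first basis changes the cost by at most $\mu m^{1-q_1/2}r_{\min}^{q_1}-r_{\min}^{q_2}$. Optimality thus also requires

$$\mu\ge\mu_-\big(K^{1/\nu}r_{\min}\big)^{q_2-q_1}.$$

If $K/m^{e_*}\to\infty$, then $\mu_-/\mu_+\to\infty$, and w.h.p. no $\mu$ meets both requirements. ∎
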